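\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,enumitem,booktabs}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\dBL}{d_{\mathrm{BL}}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}

\title{Long-tailed mixture priors identify arbitrary smooth decoders\\without auxiliary information}
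\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that a generative model with a mixture prior can be identifiable when its decoder is an arbitrary smooth embedding. No labels are observed, the latent coordinates need not be independent, and the mixture components need not belong to a parametric family. Identifiability comes from a long tail of rare, narrow components. For example, almost every Pitman--Yor Gaussian mixture whose scale distribution has an infinite negative moment identifies \emph{every} smooth decoder up to an affine map, among priors satisfying a separation condition that includes all finite mixtures. If all negative moments are finite, it identifies none. We give a hierarchy of results with explicit thresholds on the smoothness of the decoder, and show that the thresholds cannot be lowered in the regime of continuous latent densities. Under a variability condition, affine identifiability is also polynomially stable. This yields polynomial rates of latent recovery from finite samples, and for finite mixtures as the number of components grows.
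\end{abstract}

\section{Introduction}

A generative model can only be said to learn a representation if the data determine that representation. For flexible models they usually do not: composing the decoder with a map that preserves the prior changes the latent variables and leaves the observed distribution unchanged \citep{hyvarinen1999,locatello2019}. One remedy is to observe a label $u$ that modulates the prior \citep{khemakhem2020}. This allows the decoder to be an arbitrary smooth injection, but requires supervision.

Motivated by experiments of \citet{willetts2021}, \citet{kivva2022} showed that the label can stay hidden if the prior is a finite Gaussian mixture and the decoder is piecewise affine. Their proof continues the density analytically from one affine piece, so it needs both assumptions to hold exactly. They observe that the model loses identifiability when the decoder is unrestricted, and they leave two problems open: to replace these assumptions by more realistic ones, and to obtain guarantees that survive sampling error and misspecification.

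In this paper, we show that one can have hidden labels and an unrestricted smooth decoder at the same time. What is needed is a mixture with a \emph{long tail}. Power-law cluster sizes are a standard model for the subpopulations found in natural data \citep{pitman1997,feldman2020}, and we show that they can do the work of the auxiliary variable.

\paragraph{Overview}
We study the model
\begin{equation}\label{eq:model}
x=f(z)+\eps,\qquad z\sim P=\sum_j\lambda_jP_j,\qquad x\in\R^n,\quad z\in\R^m,\quad 2\le m\le n,
\end{equation}
where $f$, $P$ and $m$ are unknown and the component label $U$ is hidden. Three features distinguish our setting:
\begin{itemize}
\item \emph{The decoder is nonparametric.} It need not be a network, analytic, sparse or volume preserving.
\item \emph{The components are nonparametric.} Beyond regularity, we only constrain their second or third moments.
\item \emph{The components need not be visible as clusters.} The density of $P$ may have any prescribed finite number of derivatives. The rare components are then buried in the others, and cannot be labelled by clustering.
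\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{cccc}
\toprule
Components & Smoothness of $f$ & $(P,f)$ identifiable up to & Theorem\\
\midrule
isotropic covariance & $r>r_*$ & a similarity & \ref{thm:main}(a)\\
diagonal covariance & $r>r_*$ & permutation, coordinatewise maps & \ref{thm:main}(b)\\
no skewness (e.g.\ Gaussian) & $r>r_*+1$ & an affine map & \ref{thm:main}(c)\\
any & $r<r_*$ & none of these & \ref{thm:sharp}(a)\\
\bottomrule
\end{tabular}
\caption{Overview of the hierarchy. Here $r_*=1+(\beta-m)_+$, where $\beta$ is the tail exponent of the prior. See Section~\ref{sec:main} for the full hypotheses.}\label{tab:summary}
\end{table}

\paragraph{Contributions}
Our main result is the hierarchy in Table~\ref{tab:summary}, together with its stable version (Theorem~\ref{thm:stable}). The proofs rest on three further results:
\begin{enumerate}
\item A label recovery theorem: if a smooth map carries one mixture to another, it matches the moments of each significant narrow component to those of a \emph{single} component (Theorem~\ref{thm:match});
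\item A rigidity lemma: a $C^2$ diffeomorphism of $\R^m$ that sends every line to a curve of constant speed is affine (Lemma~\ref{lem:liouville});
\item A verification that priors with power-law weights satisfy our conditions on the tail almost surely (Proposition~\ref{prop:zipf}).
\end{enumerate}

\paragraph{Related work}
Extensions of \citet{kivva2022} allow degenerate Gaussian components \citep{xu2026} and discontinuous or non-injective decoders \citep{wu2026}, but keep the decoder piecewise affine. Other unsupervised results restrict its Jacobian \citep{buchholz2022,zheng2022}, or use temporal dependence to infer the labels \citep{halva2020}. The warped mixtures of \citet{iwata2013} combine an infinite Gaussian mixture with a nonparametric decoder, without an identifiability theory.

The idea that a smooth decoder must preserve the singularities of the prior appears in two earlier works. \citet{barin2024} use axis-aligned discontinuities to identify quantized factors. \citet{manring2026} identify analytic decoders when the sources are independent and have a known Laplace-like law. Our priors are unknown and have dependent coordinates. They have no distinguished axes, and what we recover from them is the affine structure of the latent space.

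Part (a) of our hierarchy is an unlabelled counterpart of \citet{singer2008} and \citet{peterfreund2020}, who recover latent coordinates from small isotropic clouds whose membership is observed. The diagonalization step in part (b) follows \citet[Appendix E]{kivva2022}. Test functions with vanishing moments are a standard tool from wavelet analysis, and our priors resemble the lacunary series of \citet{jaffard2000}. We know of no earlier result that gives exact affine identifiability for all smooth decoders from unlabelled i.i.d.\ data.

\section{Preliminaries}

\paragraph{Generative model}
The noise in \eqref{eq:model} is independent of $z$ and has a known law whose characteristic function is nonzero almost everywhere. The law of $x$ then determines the pushforward $f_\sharp P$, so we take $\eps=0$ throughout.

A \emph{shape} is a probability density $k$ on $\R^m$ with mean zero. A family of shapes is \emph{bounded} if $(1+|v|)^N|\partial^\alpha k(v)|$ is bounded uniformly in $v$ and $k$, for each $N$ and $\alpha$. Within a bounded family, convergence in $L^1$ implies convergence of all moments. Our standing assumptions are:
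\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} $P=\sum_j\lambda_jP_j$ is a finite or countable mixture with $\lambda_j>0$. The component $P_j$ is the law of $Z_j=\mu_j+\sigma_jV_j$, where $\sigma_j>0$ and the densities $k_j$ of the $V_j$ form a bounded family of shapes.
\end{enumerate}
\begin{enumerate}[label=(F\arabic*)]
\item\label{F1} $f:\R^m\to\R^n$ is a proper injective immersion of class $C^r$, where $1<r\le\infty$.
\end{enumerate}
For non-integer $r$, $C^r$ denotes the local H\"older class. Gaussian mixtures with covariances $\sigma_j^2S_j$ satisfy \ref{P1} when the $S_j$ lie in a compact set of positive definite matrices.

\paragraph{Long-tailed priors}
Our main examples are random.

\begin{definition}
A \emph{Zipf mixture} with discount $d\in(0,1)$ is a mixture as in \ref{P1} with $\lambda_j\asymp j^{-1/d}$, in which the triples $(\mu_j,\sigma_j,k_j)$ are i.i.d.\ copies of $(\mu,\sigma,k)$ and are independent of the weights. Here $\mu,\sigma,k$ are independent, $\mu$ has a bounded, continuous, positive density, and $k$ takes values in a bounded family. Its \emph{scale index} is
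\[a=\sup\{t\ge0:\E\,\sigma^{-t}<\infty\}\in[0,\infty].\]
\end{definition}

The ranked weights of a Pitman--Yor process with discount $d$ almost surely satisfy $\lambda_j\asymp j^{-1/d}$, with random constants \citep[Propositions 10 and 14]{pitman1997}. A uniform, exponential or half-Cauchy law for $\sigma$ gives $a=1$.

\paragraph{Identifiability}
A pair $(P,f)$ is \emph{identifiable in a class of models up to a group $G$} if every pair $(P',g)$ in the class with $g_\sharp P'=f_\sharp P$ has the same latent dimension, and satisfies $g=f\circ h^{-1}$ and $P'=h_\sharp P$ for some $h\in G$. Primes always refer to the competing prior $P'$.

\section{Main results}\label{sec:main}

We begin with the simplest consequence. The separation condition \ref{P2} is stated below. It holds for all finite mixtures, and almost surely for all Zipf mixtures, whatever their parameters.

\begin{cor}\label{cor:py}
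Let $P$ be a Zipf mixture of Gaussians, for instance a Pitman--Yor mixture. Consider the class of models with a Gaussian mixture prior satisfying \ref{P1}--\ref{P2} and a $C^\infty$ decoder satisfying \ref{F1}. Almost surely:
\begin{enumerate}[label=(\alph*)]
\item If $a<\infty$, then for every such decoder $f$, the pair $(P,f)$ is identifiable up to an affine map.
\item If $a=\infty$, this holds for no decoder.
\end{enumerate}
\end{cor}

\subsection{Possible assumptions on $Z$}

Collect the components that are narrower than $\rho$ and centred within $\rho$ of $y$:
\begin{gather*}
I(y,\rho)=\{j:\sigma_j\le\rho,\ |\mu_j-y|\le\rho\},\\
M(y,\rho)=\sum_{j\in I(y,\rho)}\lambda_j,\qquad M_2(y,\rho)=M(y,\rho)-\max_{j\in I(y,\rho)}\lambda_j,
\end{gather*}
with $M_2=0$ if $I$ is empty. The \emph{tail exponent} of the mixture is
\[\beta=\sup\{b\ge0: M(y,\rho)=O(\rho^b)\text{ as }\rho\to0,\text{ locally uniformly in }y\}.\]
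Finite mixtures have $\beta=\infty$. Call a shape $k$ \emph{recurrent} if, for every $x\in\R^m$ and $s>\beta$, there is a sequence of components with
\[\mu_j\to x,\qquad \sigma_j\to0,\qquad k_j\to k\text{ in }L^1,\qquad \lambda_j\ge\sigma_j^s.\]
\begin{enumerate}[label=(P\arabic*),start=2]
\item\label{P2} (Separation) Either $\beta=\infty$, or $M_2(y,\rho)=O(\rho^\gamma)$ locally uniformly in $y$, for some $\gamma>\beta+1$.
\item\label{P3} (Long tail) $\beta<\infty$ and some shape is recurrent.
\end{enumerate}
Condition \ref{P2} says that two unusually heavy narrow components do not sit on top of each other. Overlap with wide components is unrestricted. Condition \ref{P3} will be imposed only on the true prior.

\begin{prop}\label{prop:zipf}
Almost surely, a Zipf mixture has $\beta=a/d$ and satisfies \ref{P2}. If $a<\infty$, every shape in the support of $k$ is recurrent, and $M_2(y,\rho)=O(\rho^\gamma)$ uniformly in $y$ for every $\gamma<\beta+m/(2d)$.
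\end{prop}

\begin{remark}[Universal approximation]
If $P$ satisfies \ref{P1}--\ref{P3}, so does $(1-\eta)Q+\eta P$ for every finite mixture $Q$ and $\eta\in(0,1)$. These conditions therefore cost nothing in approximation power.
\end{remark}

Next come three possible restrictions on the components. Each defines a class of models.
\begin{enumerate}[label=(S\arabic*)]
\item\label{S1} Every $\Cov(V_j)$ is a multiple of the identity.
\item\label{S2} Every $\Cov(V_j)$ is diagonal.
\item\label{S3} Every $V_j$ has vanishing third moments. This holds for all centrally symmetric shapes.
\end{enumerate}
Finally, we use two variability conditions on the true prior. For a shape $k$, a vector $V\sim k$ and a symmetric bilinear map $\Gamma:\R^m\times\R^m\to\R^m$, define the cubic form
\[\Sk_k\Gamma(\omega)=\Cov\big((\omega\cdot V)^2,\ \omega\cdot\Gamma(V,V)\big).\]
It measures the skewness that a small quadratic warp $\Gamma$ creates.
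\begin{enumerate}[label=(V\arabic*)]
\item\label{V1} Two recurrent shapes have $m$ distinct ratios of coordinate variances.
\item\label{V2} If $\Sk_k\Gamma=0$ for all recurrent $k$, then $\Gamma=0$.
\end{enumerate}

\begin{ex}\label{ex:V2}
Suppose that the density of $AV$ is recurrent for all $A$ in a nonempty open set of invertible matrices. Then \ref{V2} holds. Indeed, $\Cov((\omega\cdot AV)^2,\omega\cdot\Gamma(AV,AV))$ is a polynomial in $A$. If it vanishes on an open set, we may substitute $A=ue_1^T$. With $\xi=e_1\cdot V$ this gives $(\omega\cdot u)^2\,\omega\cdot\Gamma(u,u)\Var(\xi^2)=0$ for all $u,\omega$, so $\Gamma=0$.
\end{ex}

\subsection{Main identifiability results}

\begin{theorem}\label{thm:main}
Let $P$ satisfy \ref{P1}--\ref{P3} and put $r_*=1+(\beta-m)_+$. Let $P'$ be a prior on $\R^{m'}$ satisfying \ref{P1}--\ref{P2}. Let $f,g$ satisfy \ref{F1} with $r>r_*$, and suppose that $f_\sharp P=g_\sharp P'$. Then $m'=m$, and $T=g^{-1}\circ f$ is a $C^r$ diffeomorphism of $\R^m$ with $T_\sharp P=P'$. Moreover:
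\begin{enumerate}[label=(\alph*)]
\item If both priors satisfy \ref{S1}, then $T$ is a similarity.
\item If both satisfy \ref{S2} and $P$ satisfies \ref{V1}, then $T(z)=(t_1(z_{\pi(1)}),\dots,t_m(z_{\pi(m)}))$ for a permutation $\pi$ and diffeomorphisms $t_i$ of $\R$.
\item If both satisfy \ref{S3}, $r>r_*+1$, and $P$ either has a recurrent Gaussian shape or satisfies \ref{V2}, then $T$ is affine.
\end{enumerate}
Under (b) and (c) together, $T$ consists of a permutation, a scaling and a translation.
\end{theorem}

The proof uses \ref{S1}--\ref{S3} only for components narrower than an arbitrarily small threshold. The remaining components, which can carry almost all of the mass, may have any moments.

For $\beta>m$, the smoothness thresholds cannot be lowered.

\begin{theorem}\label{thm:sharp}
Let $m<\beta\le\infty$.
\begin{enumerate}[label=(\alph*)]
\item Let $P$ satisfy \ref{P1} with tail exponent $\beta$. Its density is $C^s$ for all $s<\beta-m$. If $1<r<r_*$, or if $r=\beta=\infty$, there is a $C^r$ diffeomorphism $T\ne\id$ that equals the identity outside a ball and satisfies $T_\sharp P=P$.
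\item If $\beta<\infty$ and $1<r<r_*+1$, there are priors $P,P'$ with tail exponent $\beta$ that satisfy all hypotheses on the priors in Theorem~\ref{thm:main}(c), and a non-affine $C^r$ diffeomorphism $T$ with $T_\sharp P=P'$.
\end{enumerate}
\end{theorem}

The map in (a) is neither affine nor coordinatewise, and $(P,f\circ T^{-1})$ generates the same data as $(P,f)$.

\subsection{Stability and finite samples}

Let $\dBL(Q,Q')$ be the supremum of $|\int\Phi\,d(Q-Q')|$ over $1$-Lipschitz functions with $|\Phi|\le1$. Let $P$ be a Zipf mixture satisfying \ref{S3} and \ref{V2}, and assume that
\[\lim_{t\to0}\frac{\log\Pr(\sigma\le t)}{\log t}=a\in(0,\infty).\]
Fix a non-integer $r>r_*+1$, an exponent $\gamma\in(\beta+1,\beta+m/(2d))$, a bounded family $\mathcal K$ of shapes, and $L\ge1$. Let $\mathcal M$ be the class of triples $(P',g,e')$ such that:
\begin{itemize}
\item $P'$ satisfies \ref{P1} and \ref{S3}, has shapes in $\mathcal K$, and $M_2'(y,\rho)\le L\rho^\gamma$ for all $y$ and $\rho\le1$;
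\item the decoder $g:\R^m\to\R^n$ and the encoder $e':\R^n\to\R^m$ satisfy $e'\circ g=\id$, and $Dg$ and $De'$ have global $C^{r-1}$ norm at most $L$, measured in operator norms.
\end{itemize}
We assume that the true triple $(P,f,e)$ belongs to $\mathcal M$. By Proposition~\ref{prop:zipf}, the bound on $M_2$ holds once $L$ is large enough.

\begin{theorem}\label{thm:stable}
There is $\kappa=\kappa(m,d,a,r,\gamma)>0$ with the following property. For almost every $P$ and every ball $B\subset\R^m$ there are $C,\epsilon_0>0$, independent of $n$, such that if $(P',g,e')\in\mathcal M$ and $\dBL(f_\sharp P,g_\sharp P')\le\epsilon\le\epsilon_0$, then
\[\sup_{z\in B}\big(|e'(f(z))-h(z)|+|g(h(z))-f(z)|\big)\le C\epsilon^\kappa\]
for an affine map $h$ with $\|Dh\|,\|(Dh)^{-1}\|\le C$.
\end{theorem}

\begin{cor}\label{cor:finite}
In this setting, the following hold for some $\kappa'>0$ independent of $n$.
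\begin{enumerate}[label=(\alph*)]
\item (Finite samples) Assume $\E(|\mu|+\sigma)^u<\infty$ for some $u>0$, and draw $N$ samples from $f_\sharp P$. For large $N$, with probability at least $1-CN^{-\kappa'}$, every triple in $\mathcal M$ that minimizes the $\dBL$ distance to the empirical measure to within $1/N$ has error at most $CN^{-\kappa'}$ in the sense of Theorem~\ref{thm:stable}.
\item (Finite mixtures) Let $P^J$ consist of the first $J$ components of $P$, renormalized. For large $J$, every triple in $\mathcal M$ with $g_\sharp P'=f_\sharp P^J$ has error at most $CJ^{-\kappa'}$.
\end{enumerate}
\end{cor}

\subsection{Special cases}

\paragraph{Gaussian mixture priors}
Theorem~\ref{thm:main}(c) needs no variability for Gaussian components: all of them may have the same shape. If $a=1$ and $d\ge1/2$, then $\beta\le2\le m$, so all $C^3$ decoders are identified. Corollary~\ref{cor:finite}(b) applies to the finite Gaussian mixtures of \citet{kivva2022}. Exact identifiability fails for them when the decoder is unrestricted, but along the sequence $P^J$ the ambiguity within $\mathcal M$ vanishes polynomially.

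\paragraph{Nonlinear ICA}
The iVAE assumption that the latent coordinates are independent given $U$ implies \ref{S2}. Theorem~\ref{thm:main}(b) thus gives coordinatewise identifiability with $U$ hidden and without an exponential family.

\subsection{Counterexamples}

Some condition like \ref{P2} must be placed on the competing prior.

\begin{ex}
Let $P$ be a Gaussian mixture and $T$ any smooth diffeomorphism equal to the identity outside a ball. Then $T_\sharp P$ is a countable mixture of spherical Gaussians. To see this, note that its density $q$ is lower semicontinuous and at least $ce^{-C|z|^2}$. Choose a continuous, compactly supported $0\le q_0\le q/2$ with $\int q_0\ge\frac13\int q$. Convolve $q_0$ with a sufficiently narrow Gaussian and take a fine Riemann sum. This gives a finite positive combination $G\le 3q/4$ of spherical Gaussians with $\int G\ge\frac14\int q$. Now repeat with $q-G$, which has the same two properties as $q$.
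\end{ex}

The decay of the weights also matters.

\begin{ex}\label{ex:dp}
Replace the Zipf weights by those of a Dirichlet process, and suppose $a>0$. Then $\beta=\infty$ almost surely (Appendix~\ref{app:zipf}). By Theorem~\ref{thm:sharp}(a), smooth decoders are not identifiable.
\end{ex}

\section{Conclusion}

We have shown that a long-tailed mixture prior identifies an unrestricted smooth decoder from unlabelled data, and that this can be done stably. The results complement those of \citet{kivva2022}: they need a smooth injective decoder, and exact identifiability needs infinitely many components. We identify $P$ and $f$, but not the full decomposition of $P$ into components. The exponents in our rates are not optimized and deteriorate with $m$, and we give no efficient algorithm. Optimal rates, components of unbounded eccentricity, and the behaviour of variational training with these priors remain open.

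\begin{thebibliography}{99}\small
\bibitem[Barin-Pacela et~al.(2024)]{barin2024} V.~Barin-Pacela, K.~Ahuja, S.~Lacoste-Julien, and P.~Vincent. On the identifiability of quantized factors. \emph{CLeaR}, 2024.
\bibitem[Buchholz et~al.(2022)]{buchholz2022} S.~Buchholz, M.~Besserve, and B.~Sch\"olkopf. Function classes for identifiable nonlinear independent component analysis. \emph{NeurIPS}, 2022.
\bibitem[Costabel and McIntosh(2010)]{costabel2010} M.~Costabel and A.~McIntosh. On Bogovski\u{\i} and regularized Poincar\'e integral operators for de Rham complexes on Lipschitz domains. \emph{Math. Z.}, 265:297--320, 2010.
\bibitem[Dacorogna and Moser(1990)]{dacorogna1990} B.~Dacorogna and J.~Moser. On a partial differential equation involving the Jacobian determinant. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 7:1--26, 1990.
\bibitem[Feldman(2020)]{feldman2020} V.~Feldman. Does learning require memorization? A short tale about a long tail. \emph{STOC}, 2020.
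\bibitem[H\"alv\"a and Hyv\"arinen(2020)]{halva2020} H.~H\"alv\"a and A.~Hyv\"arinen. Hidden Markov nonlinear ICA: Unsupervised learning from nonstationary time series. \emph{UAI}, 2020.
\bibitem[Hyv\"arinen and Pajunen(1999)]{hyvarinen1999} A.~Hyv\"arinen and P.~Pajunen. Nonlinear independent component analysis: Existence and uniqueness results. \emph{Neural Networks}, 12:429--439, 1999.
\bibitem[Iwaniec and Martin(2001)]{iwaniec2001} T.~Iwaniec and G.~Martin. \emph{Geometric Function Theory and Non-linear Analysis}. Oxford University Press, 2001.
\bibitem[Iwata et~al.(2013)]{iwata2013} T.~Iwata, D.~Duvenaud, and Z.~Ghahramani. Warped mixtures for nonparametric cluster shapes. \emph{UAI}, 2013.
\bibitem[Jaffard(2000)]{jaffard2000} S.~Jaffard. On lacunary wavelet series. \emph{Ann. Appl. Probab.}, 10:313--329, 2000.
\bibitem[Khemakhem et~al.(2020)]{khemakhem2020} I.~Khemakhem, D.~Kingma, R.~Monti, and A.~Hyv\"arinen. Variational autoencoders and nonlinear ICA: A unifying framework. \emph{AISTATS}, 2020.
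\bibitem[Kivva et~al.(2022)]{kivva2022} B.~Kivva, G.~Rajendran, P.~Ravikumar, and B.~Aragam. Identifiability of deep generative models without auxiliary information. \emph{NeurIPS}, 2022. arXiv:2206.10044.
\bibitem[Locatello et~al.(2019)]{locatello2019} F.~Locatello et~al. Challenging common assumptions in the unsupervised learning of disentangled representations. \emph{ICML}, 2019.
\bibitem[Manring and Huang(2026)]{manring2026} I.~Manring and K.~Huang. Kinks vs.\ smoothness: Identifiability of real analytic nICA for Laplace-like sources. arXiv:2609.21926, 2026.
\bibitem[Peterfreund et~al.(2020)]{peterfreund2020} E.~Peterfreund et~al. Local conformal autoencoder for standardized data coordinates. \emph{PNAS}, 117:30918--30927, 2020.
\bibitem[Pitman and Yor(1997)]{pitman1997} J.~Pitman and M.~Yor. The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25:855--900, 1997.
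\bibitem[Singer and Coifman(2008)]{singer2008} A.~Singer and R.~Coifman. Non-linear independent component analysis with diffusion maps. \emph{Appl. Comput. Harmon. Anal.}, 25:226--239, 2008.
\bibitem[Willetts and Paige(2021)]{willetts2021} M.~Willetts and B.~Paige. I don't need $\mathbf u$: Identifiable non-linear ICA without side information. arXiv:2106.05238, 2021.
\bibitem[Wu(2026)]{wu2026} P.~Wu. Beyond ICA: Identifiability by symmetry breaking. arXiv:2607.23182, 2026.
\bibitem[Xu et~al.(2026)]{xu2026} D.~Xu, S.~Lachapelle, and S.~Magliacane. Identifiability of potentially degenerate Gaussian mixture models with piecewise affine mixing. 2026.
\bibitem[Zheng et~al.(2022)]{zheng2022} Y.~Zheng, I.~Ng, and K.~Zhang. On the identifiability of nonlinear ICA: Sparsity and beyond. \emph{NeurIPS}, 2022.
\end{thebibliography}

\appendix

\section{Proof outline}

The argument has four parts.
\begin{enumerate}
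\item (Appendix~\ref{app:match}) Near a narrow component, the wider components look like a polynomial, even after warping. A signed weight function that annihilates polynomials therefore simulates conditioning on $U=j$.
\item (Appendix~\ref{app:ident}) Second moments of a matched pair of components constrain $DT$ at their centre, and third moments constrain $D^2T$. These centres are dense.
\item (Appendices~\ref{app:zipf} and~\ref{app:stable}) Zipf mixtures satisfy our conditions quantitatively, which gives stability.
\item (Appendix~\ref{app:sharp}) Below the thresholds, the Jacobian of $T$ is rough enough to absorb the relevant features of the narrow components.
\end{enumerate}

\begin{proof}[Proof of Corollary~\ref{cor:py}]
By Proposition~\ref{prop:zipf}, $P$ satisfies \ref{P2} and $\beta=a/d$. If $a<\infty$, a Gaussian shape is recurrent and Theorem~\ref{thm:main}(c) applies. If $a=\infty$, apply Theorem~\ref{thm:sharp}(a) with $r=\infty$.
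\end{proof}

\section{Recovering the hidden labels}\label{app:match}

Fix a non-integer $r>1$ and $L\ge1$. Call $T$ an \emph{$L$-chart at $x$} if it is a $C^r$ diffeomorphism from an open set $\Omega\supset B(x,1/L)$ onto an open set containing $B(T(x),1/L)$, and the derivatives of $T$ and $T^{-1}$ have $C^{r-1}$ norm at most $L$ on these two balls. Constants in this appendix depend only on $m$, $L$, the exponents and degrees involved, and the bounds on the shapes.

\subsection{Technical lemma}

\begin{lemma}\label{lem:background}
Let $P$ satisfy \ref{P1}, let $T$ be an $L$-chart at $x$, and put $y=T(x)$. Suppose that $M(x,t)\le Lt^b$ for $t\le1$, where $0\le b<m$. Let $K\in\mathbb N$, $\rho\le1$ and $w\le c\rho$, and set $Q=\sum_{i\notin I(x,\rho)}\lambda_iP_i$. On $B(y,w)$, the density of $T_\sharp(Q|_\Omega)$ is within $L^1$ distance
\[C\big(\rho^{b+r-1}+(w/\rho)^K\big)\]
of a polynomial of degree at most $(K+m)\lfloor r\rfloor$. If $T=\id$, the first term can be omitted.
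\end{lemma}

\begin{proof}
By \ref{P1}, the density $p_i$ of $P_i$ satisfies $|\partial^\alpha p_i(z)|\le C_\alpha(\sigma_i+|z-\mu_i|)^{-m-|\alpha|}$. Put $\ell_i=\max\{\sigma_i,|\mu_i-x|\}$. If $\ell_i>\rho$ and $z\in B(x,\rho/2)$, then $\sigma_i+|z-\mu_i|\ge\ell_i/2$. So on this ball the density $q$ of $Q$ satisfies $|\partial^\alpha q|\le C_\alpha H\rho^{-|\alpha|}$, where
\[H=\sum_{\ell_i>\rho}\lambda_i\ell_i^{-m}\le\sum_{l\ge0}M(x,2^{l+1}\rho)(2^l\rho)^{-m}\le C\rho^{b-m}.\]
Here we used that $M(x,t)\le 1\le Lt^b$ also for $t>1$.

Let $F=T^{-1}$. Let $F_0$ be its Taylor polynomial of degree $\lfloor r\rfloor$ at $y$, and $q_0$ the Taylor polynomial of $q$ of degree $K$ at $x$. For small $c$, both $F$ and $F_0$ map $B(y,w)$ into $B(x,Cw)\subset B(x,\rho/2)$. On $B(y,w)$,
\[|F-F_0|\le Cw^r,\qquad |\det DF-\det DF_0|\le Cw^{r-1},\qquad |(q-q_0)\circ F_0|\le CH(w/\rho)^K.\]
Since $\det DF$ has constant sign there, the density $(q\circ F)|\det DF|$ differs from the polynomial $\pm(q_0\circ F_0)\det DF_0$ by at most $CH(w^{r-1}+(w/\rho)^K)$. Integrate over $B(y,w)$ and use $w^mH\le C\rho^b$. If $T=\id$, then $F=F_0$.
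\end{proof}

\subsection{Matching of components}

For a $C^2$ local diffeomorphism $T$, write $\Gamma_x=DT(x)^{-1}D^2T(x)$.

\begin{theorem}\label{thm:match}
Let $0\le b<m$ and $0<s<\theta<\min\{\gamma,b+r-1\}$. Let $0<\delta<1/9$ satisfy
\[\theta+9\delta<(1-4\delta)\min\{\gamma,b+r-1\}.\]
Let $P,P'$ satisfy \ref{P1}. Fix a component $j$ of $P$, and write $(x,\sigma,\lambda,V)=(\mu_j,\sigma_j,\lambda_j,V_j)$. Let $T$ be an $L$-chart at $x$ and put $y=T(x)$. Assume:
\begin{enumerate}[label=(\roman*)]
\item $M(x,\rho)\le L\rho^b$, $M_2(x,\rho)\le L\rho^\gamma$ and $M_2'(y,\rho)\le L\rho^\gamma$ for all $\rho\le1$;
\item $|\int_\Omega\Phi\circ T\,dP-\int\Phi\,dP'|\le\sigma^{\theta+2}$ for all $1$-Lipschitz $\Phi$ supported in $B(y,1/L)$ with $|\Phi|\le1$;
\item $\lambda\ge\sigma^s$, and $\sigma$ is smaller than a constant.
\end{enumerate}
Then there is $i\in I'(y,\sigma^{1-2\delta})$ with $\lambda_i'=\lambda(1+O(\sigma^{\theta-s}))$ and
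\begin{equation}\label{eq:moments}
\E\Big[\Big(\frac{Z_i'-y}{\sigma}\Big)^{\alpha}\Big]=\E[W^\alpha]+O\big(\sigma^{\theta-s}+\sigma^{\min\{r,3\}-1}\big),\qquad|\alpha|\le3.
\end{equation}
Here $W=DT(x)V$ if $r<2$, and $W=DT(x)\big(V+\frac\sigma2\Gamma_x(V,V)\big)$ if $r>2$.
\end{theorem}

\begin{proof}
Choose $K$ with $K\delta>\theta+9\delta$, and put $D=(K+m)\lfloor r\rfloor$. Fix $\psi\in C_c^\infty(B(0,1))$ with $\psi=1$ on $B(0,1/2)$ and $\int\psi(v)v^\alpha dv=0$ for all $|\alpha|\le D+3$, including $\alpha=0$. To construct $\psi$, start from an ordinary cutoff and subtract $\chi p$, where $\chi\ge0$ is a bump supported in $\{1/2<|v|<1\}$ and $p$ is a polynomial of degree at most $D+3$. The moment conditions are a linear system for $p$ with a positive definite matrix.

We work at four scales,
\[w_1=\sigma^{1-\delta},\qquad\rho_1=\sigma^{1-2\delta},\qquad w_2=\sigma^{1-3\delta},\qquad\rho_2=\sigma^{1-4\delta},\]
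and put $\Delta=\sigma^{\theta+9\delta}=o(\lambda)$. For $t\in\{1,2\}$ and $|\alpha|\le3$, let
\[\Phi_{t,\alpha}(y+w_tv)=v^\alpha\psi(v).\]
These functions are bounded by $C$, are $C/w_t$-Lipschitz, and are orthogonal to all polynomials of degree at most $D$.

By (i), both $M_2(x,\rho_t)$ and $M_2'(y,\rho_t)$ are $O(\Delta)$. In particular $\lambda>M_2(x,\rho_t)$, so $j$ is the heaviest element of $I(x,\rho_t)$ and the others have total weight $O(\Delta)$. Apply Lemma~\ref{lem:background} to $(P,T)$, and to $(P',\id)$ with $b=0$. It shows that the components outside $I(x,\rho_t)$ and $I'(y,\rho_t)$ contribute $O(\Delta)$ to the integrals of $\Phi_{t,\alpha}\circ T$ and $\Phi_{t,\alpha}$. The error allowed by (ii) is $O(\sigma^{\theta+2}/w_t)=O(\Delta)$. Hence
\begin{equation}\label{eq:test}
\lambda\int_\Omega\Phi_{t,\alpha}\circ T\,dP_j=\sum_{i\in I'(y,\rho_t)}\lambda_i'\int\Phi_{t,\alpha}\,dP_i'+O(\Delta).
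\end{equation}

\emph{Step 1: finding the component.} Take $t=1$ and $\alpha=0$. On the event $\{|V|\le\sigma^{-\delta}/(2L)\}$ we have $|T(Z_j)-y|\le w_1/2$. The complement has probability $O(\sigma^N)$ for every $N$. So the left side of \eqref{eq:test} is $\lambda(1+o(1))$, and $M'(y,\rho_1)\ge c\lambda$. The heaviest element $i$ of $I'(y,\rho_1)$ therefore has
\[\lambda_i'\ge c\lambda-O(\Delta)>M_2'(y,\rho_2).\]
It follows that $i$ is also the heaviest element of $I'(y,\rho_2)$.

\emph{Step 2: matching its moments.} Take $t=2$. By Step 1, the sum in \eqref{eq:test} reduces to the single term $i$, up to $O(\Delta)$. Multiply by $(w_2/\sigma)^{|\alpha|}\le\sigma^{-9\delta}$, so that the error becomes $O(\sigma^\theta)$.

On the right, $|Z_i'-y|\le\rho_1(1+|V_i'|)$ and $\rho_1=\sigma^\delta w_2$. The factor $\psi$ can thus be removed at a cost $O(\sigma^N)$ for every $N$. On the left, restrict to the event from Step 1, again at a cost $O(\sigma^N)$. On that event $\psi=1$, and Taylor's theorem gives
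\[\Big|\frac{T(Z_j)-y}{\sigma}-W\Big|\le C\sigma^{\min\{r,3\}-1}(1+|V|)^3.\]
Consequently
\[\lambda_i'\,\E\Big[\Big(\frac{Z_i'-y}\sigma\Big)^\alpha\Big]=\lambda\big(\E[W^\alpha]+O(\sigma^{\min\{r,3\}-1})\big)+O(\sigma^\theta),\]
and there is no Taylor error when $\alpha=0$. That case gives $\lambda_i'=\lambda+O(\sigma^\theta)$. Dividing by $\lambda_i'$ gives \eqref{eq:moments}.
\end{proof}

\begin{cor}\label{cor:match}
In the setting of Theorem~\ref{thm:match}:
\begin{enumerate}[label=(\alph*)]
\item $(\sigma_i'/\sigma)^2\Cov(V_i')=DT(x)\Cov(V)DT(x)^T+o(1)$ as $\sigma\to0$.
\item If $r>2$, $\theta>s+1$ and both priors satisfy \ref{S3}, then $\|\Sk_{k_j}\Gamma_x\|\le C\sigma^\eta$, where $\eta=\min\{\theta-s-1,r-2,1\}$.
\end{enumerate}
\end{cor}

\begin{proof}
Central moments are polynomials in the bounded moments in \eqref{eq:moments}, so they match with the same error. This gives (a). For (b), let $|\omega|=1$ and $\xi=DT(x)^{-T}\omega$. Then $\xi\cdot W=\omega\cdot V+\frac\sigma2\,\omega\cdot\Gamma_x(V,V)$ has third central moment
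\[\E(\omega\cdot V)^3+\tfrac{3\sigma}2\,\Sk_{k_j}\Gamma_x(\omega)+O(\sigma^2).\]
The first term vanishes, as does the third central moment of $\xi\cdot Z_i'$. Divide by $\sigma$.
\end{proof}

\section{Identifiability of $f$}\label{app:ident}

The next lemma removes the need for variability in the Gaussian case. Its first step is the classical fact that Killing tensors of Euclidean space are polynomial.

\begin{lemma}\label{lem:liouville}
Let $T$ be a $C^2$ diffeomorphism of $\R^m$ with $v\cdot\Gamma_x(v,v)=0$ for all $x,v$. Then $T$ is affine.
\end{lemma}

\begin{proof}
Let $F=T^{-1}$ and $G=DF^TDF$. Differentiating $F\circ T=\id$ twice gives $D^2F(y)(u,u)=-\Gamma_x(v,v)$, where $x=F(y)$ and $v=DF(y)u$. The hypothesis therefore says that each curve $t\mapsto F(y+tu)$ has constant speed. Hence
\[H(y',y):=(y-y')^TG(y)(y-y')=(y-y')^TG(y')(y-y').\]
The first expression gives $u^TG(y)u=\frac12(H(u,y)+H(-u,y))-H(0,y)$, and the second shows that this is a polynomial in $y$. So $G$ is polynomial. The identities $2\,\partial_iF\cdot\partial_j\partial_lF=\partial_jG_{il}+\partial_lG_{ij}-\partial_iG_{jl}$ then show by induction that $F$, and so $T$, is $C^\infty$.

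Constant speed also gives $|F(y)-F(0)|\le|DF(0)y|$. Since $F$ is injective,
\[\int_{B(0,R)}\sqrt{\det G}=\operatorname{vol}F(B(0,R))\le CR^m.\]
If the positive polynomial $\det G$ has degree $q$, the left side grows like $R^{m+q/2}$. Thus $q=0$, and $\det DT$ is constant.

Write $\Gamma_{ijl}=e_i\cdot\Gamma_x(e_j,e_l)$, which is symmetric in $j,l$. Polarizing the hypothesis gives
\begin{equation}\label{eq:cyclic}
\Gamma_{ijl}+\Gamma_{jli}+\Gamma_{lij}=0.
\end{equation}
We have $\sum_j\Gamma_{jji}=\partial_i\log|\det DT|=0$. Setting $j=l$ in \eqref{eq:cyclic} and summing gives $\sum_j\Gamma_{ijj}=0$, so $T$ is harmonic. Therefore
\[0=\sum_l\partial_l^2\log|\det DT|=-\sum_l\tr\big((DT^{-1}\partial_lDT)^2\big)=-\sum_{i,j,l}\Gamma_{ijl}\Gamma_{jil}.\]
Multiplying \eqref{eq:cyclic} by $\Gamma_{ijl}$ and summing gives $\sum\Gamma_{ijl}^2=-2\sum\Gamma_{ijl}\Gamma_{jil}=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
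We may lower $r$ to a finite non-integer without violating the strict inequalities.

\emph{Step 1: the transition map.} By \ref{P3}, $P$ has full support. Proper maps have closed images, so $f(\R^m)\subset g(\R^{m'})$ and $m\le m'$. Since $P'$ has a density, $g_\sharp P'$ does not charge a submanifold of dimension less than $m'$. So $m=m'$. The map $T=g^{-1}\circ f$ is an injective $C^r$ immersion of $\R^m$ into itself with open and closed image. It is therefore a diffeomorphism, and $T_\sharp P=P'$. Both $T$ and $T^{-1}$ are $L$-charts with $L$ uniform on compact sets, and hypothesis (ii) of Theorem~\ref{thm:match} holds with zero error.

\emph{Step 2: $\beta'\ge\beta$.} Suppose that $\beta'<\beta$. By \ref{P2}, $M_2$ and $M_2'$ are both $O(\rho^\gamma)$ for some $\gamma>\beta'+1$. Since $r>1+(\beta'-m)_+$, we can choose $b\in[0,m)$ with $M'=O(\rho^b)$, and $s,\theta$ with
\[\beta'<s<\theta<\min\{\beta,\gamma,b+r-1\}.\]
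By the definition of $\beta'$, there are $\rho\to0$ and points $y$ in a compact set with $M'(y,\rho)\ge2\rho^s$. The heaviest component of $I'(y,\rho)$ then has weight at least $\rho^s\ge\sigma^s$, where $\sigma\le\rho$ is its scale. Apply Theorem~\ref{thm:match} to this component and $T^{-1}$, with $\delta$ so small that $s<(1-2\delta)\beta$. It gives $M(x,\sigma^{1-2\delta})\ge\sigma^s/2$, with $x$ bounded and $\sigma\to0$. This contradicts the definition of $\beta$.

\emph{Step 3: matching.} By Step 2 and \ref{P2}, $M_2$ and $M_2'$ are both $O(\rho^\gamma)$ for some $\gamma>\beta+1$. Choose $b\in[0,m)$ with $M=O(\rho^b)$, close enough to $\min\{\beta,m\}$ that $b+r-1>\beta$. Then choose $\beta<s<\theta<\min\{\gamma,b+r-1\}$. In case (c) we have $r>2$, and can also arrange $\theta>s+1$. Fix $x\in\R^m$ and a recurrent shape $k$. Corollary~\ref{cor:match} applies along a sequence of components with $\mu_j\to x$, $\sigma_j\to0$ and $k_j\to k$. Write $A=DT(x)$, and let $\Sigma_k$ be the covariance of $k$.

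(a) In the limit, both $\Sigma_k$ and $A\Sigma_kA^T$ are multiples of the identity. So $T$ is a conformal $C^1$ bijection of $\R^m$. If $m=2$, it is an injective entire function or the conjugate of one. If $m\ge3$, it is a M\"obius map, by Liouville's theorem for $C^1$ conformal maps \citep[Chapter 5]{iwaniec2001}. In either case it is a similarity.

(b) Let $\Sigma_1,\Sigma_2$ be the diagonal covariances given by \ref{V1}. Both $A\Sigma_1A^T$ and $A\Sigma_2A^T$ are diagonal. Hence so is
\[(A\Sigma_1A^T)(A\Sigma_2A^T)^{-1}=A\Sigma_1\Sigma_2^{-1}A^{-1}.\]
Each row of $A$ is thus a left eigenvector of $\Sigma_1\Sigma_2^{-1}$, whose diagonal entries are distinct. So $A$ is a permutation matrix times a diagonal matrix. The permutation is locally constant in $x$, hence constant, and the claim follows.

(c) In the limit, $\Sk_k\Gamma_x=0$ for every $x$ and every recurrent $k$. Under \ref{V2}, this gives $D^2T=0$. If $k$ is the density of $N(0,\Sigma)$, then
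\[\Sk_k\Gamma_x(\omega)=2\,\omega\cdot\Gamma_x(\Sigma\omega,\Sigma\omega).\]
Substituting $\omega=\Sigma^{-1/2}v$ shows that $T\circ\Sigma^{1/2}$ satisfies the hypothesis of Lemma~\ref{lem:liouville}.
\end{proof}

\section{Zipf mixtures}\label{app:zipf}

\begin{proof}[Proof of Proposition~\ref{prop:zipf}]
Condition on the weights. We use that $\sum_j\lambda_j^q<\infty$ for $q>d$, and that $t\mapsto t^q$ is subadditive for $q\le1$.

\emph{Lower bound on $\beta$.} Let $0<b<a/d$, and choose $q\in(d,1)$ with $bq<a$. Then
\begin{equation}\label{eq:energy}
\E\Big(\sum_j\lambda_j\sigma_j^{-b}\Big)^q\le\sum_j\lambda_j^q\,\E\sigma^{-bq}<\infty.
\end{equation}
Since $M(y,\rho)\le\rho^b\sum_j\lambda_j\sigma_j^{-b}$, we get $\beta\ge a/d$. This completes the proof if $a=\infty$, so assume $a<\infty$.

\emph{Recurrence.} Let $s>a/d$ and choose $t\in(a,sd)$. Then $\sum_j\Pr(\sigma\le j^{-1/t})=\infty$. Fix a ball in $\R^m$ and an open set of shapes that meets the support of $k$. By the second Borel--Cantelli lemma, infinitely many $j$ have $\sigma_j\le j^{-1/t}$, with $\mu_j$ in the ball and $k_j$ in the open set. For large such $j$ we have $\sigma_j^s\le j^{-s/t}\le\lambda_j$. Countably many choices of $s$, ball and open set suffice. This proves recurrence. It also gives $M(\mu_j,\sigma_j)\ge\sigma_j^s$, so $\beta\le a/d$.

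\emph{Separation.} Put $\ell_{ij}=\max\{\sigma_i,\sigma_j,|\mu_i-\mu_j|\}$. For $i\ne j$ we have $\Pr(\ell_{ij}\le t)\le Ct^m\Pr(\sigma\le t)^2$, so $\E\ell_{ij}^{-u}<\infty$ for $0<u<2a+m$. Let $0<\gamma<(2a+m)/(2d)$, and choose $q\in(d,1)$ with $2\gamma q<2a+m$. As in \eqref{eq:energy},
\[\Xi=\sum_{i\ne j}\lambda_i\lambda_j\ell_{ij}^{-2\gamma}<\infty\quad\text{almost surely}.\]
For every $y$ and $\rho$, writing $I=I(y,\rho)$,
\[M_2^2\le M\cdot M_2\le M^2-\sum_{i\in I}\lambda_i^2=\sum_{i\ne j\in I}\lambda_i\lambda_j\le(2\rho)^{2\gamma}\,\Xi.\]
Finally, $m/(2d)>1$ because $m\ge2$, so we may take $\gamma>\beta+1$.
\end{proof}

The stick-breaking weights of a Dirichlet process satisfy $\E\sum_j\lambda_j^q<\infty$ for every $q>0$. If $a>0$, then \eqref{eq:energy} holds for every $b$ with $q$ small enough. This justifies Example~\ref{ex:dp}.

\section{Stability}\label{app:stable}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
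Fix $0<b<\min\{\beta,m\}$ and $s>\beta$, and $\theta$ with $s+1<\theta<\min\{\gamma,b+r-1\}$. Let $B_1,B_2$ be the open balls concentric with $B$ whose radii are larger by $1$ and $2$.

The maps $\Gamma\mapsto\Sk_k\Gamma$ are linear on a finite-dimensional space and depend continuously on $k$. By \ref{V2}, there are therefore finitely many neighbourhoods $\mathcal N_1,\dots,\mathcal N_l$ of recurrent shapes such that
\begin{equation}\label{eq:coercive}
\|\Gamma\|\le C\sum_{i\le l}\|\Sk_{k^i}\Gamma\|\qquad\text{whenever each }k^i\in\mathcal N_i.
\end{equation}
Recurrent shapes lie in the support of $k$, so each $\mathcal N_i$ has positive probability.

\emph{Step 1: a net of components.} Fix $\zeta\in(0,1)$ with $m\zeta<sd-a$. We claim that almost surely, for all small dyadic $t$, all $x\in B_2$ and all $i\le l$, some component $j$ satisfies
\begin{equation}\label{eq:net}
|\mu_j-x|\le t^\zeta,\qquad\sigma_j\le t,\qquad\lambda_j\ge t^s,\qquad k_j\in\mathcal N_i.
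\end{equation}
Indeed, at least $ct^{-sd}$ components have weight at least $t^s$. Independently, each of them has $\sigma_j\le t$, $k_j\in\mathcal N_i$ and $\mu_j$ in a given cube of diameter $t^\zeta$ with probability at least $t^{a+m\zeta+o(1)}$. So all of them fail with probability at most $\exp(-t^{-c})$. A union bound over cubes and the Borel--Cantelli lemma prove the claim.

Two consequences will be used. First, $\lambda_j\le M(\mu_j,\sigma_j)\le C\sigma_j^b$ gives $\sigma_j\ge ct^{s/b}$. Second, $P(B(x,u))\ge cu^{s/\zeta}$ for $x\in B_2$ and $u\le1$.

\emph{Step 2: a chart.} Put $T=e'\circ f$ and $\tilde T=e\circ g$. The Lipschitz function $\min\{1,|g(e'(\cdot))-\cdot|\}$ vanishes on $g(\R^m)$. Hence
\begin{equation}\label{eq:recon}
\int\min\{1,|g\circ T-f|\}\,dP\le C\epsilon.
\end{equation}
The integrand is Lipschitz, so the lower bound on the mass of balls gives
\[|g\circ T-f|\le C\epsilon^{\zeta/(\zeta+s)}\quad\text{on }B_2.\]
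Also $|\tilde T\circ T-\id|\le L|g\circ T-f|$ everywhere, and $\tilde T\circ T$ has bounded second derivatives. By interpolation, $\|D(\tilde T\circ T)-I\|\le1/2$ on $B_2$ when $\epsilon$ is small. Thus $|T(z)-T(z')|\ge|z-z'|/(2L^2)$ on $B_2$. It follows that $T$ restricted to $\Omega=B_2$ is an $L_1$-chart at every $x\in B_1$, for a constant $L_1\ge4L^2$.

Let $\Phi$ be $1$-Lipschitz, bounded by $1$ and supported in $B(T(x),1/L_1)$. Since $e'_\sharp g_\sharp P'=P'$, we have $|\int\Phi\circ T\,dP-\int\Phi\,dP'|\le L\epsilon$. If $z\notin B_2$ and $\Phi(T(z))\ne0$, then $|\tilde T(T(z))-x|\le1/2$, so $|\tilde T(T(z))-z|\ge1/2$. By \eqref{eq:recon}, such $z$ have probability at most $C\epsilon$. Therefore
\[\Big|\int_\Omega\Phi\circ T\,dP-\int\Phi\,dP'\Big|\le C\epsilon.\]

\emph{Step 3: conclusion.} Choose a dyadic $t$ with $t^{(\theta+3)s/b}\asymp\epsilon$, and fix $x\in B$. Each component in \eqref{eq:net} satisfies $\lambda_j\ge\sigma_j^s$ and $C\epsilon\le\sigma_j^{\theta+2}$. Corollary~\ref{cor:match}(b) gives $\|\Sk_{k_j}\Gamma_{\mu_j}\|\le Ct^\eta$. The map $z\mapsto\Gamma_z$ is H\"older of exponent $\eta$ on $B_1$, so $\|\Sk_{k_j}\Gamma_x\|\le Ct^{\zeta\eta}$. By \eqref{eq:coercive}, $\|D^2T\|\le Ct^{\zeta\eta}$ on $B$. Take $h$ to be the first-order Taylor polynomial of $T$ at the centre of $B$. Then $|T-h|\le Ct^{\zeta\eta}$ on $B$, and $|g\circ h-f|\le L|T-h|+|g\circ T-f|$.
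\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:finite}]
(a) We may assume $u\le1$. Then $\int|z|^udP<\infty$ almost surely. Let $P_N$ be the empirical measure of the latent samples. Partitioning $[-R,R]^m$ into cubes of side $\tau$ gives
\[\E\,\dBL(P_N,P)\le C\big(\tau+R^{-u}+(R/\tau)^{m/2}N^{-1/2}\big).\]
This is $O(N^{-c})$ when $R=1/\tau=N^{1/(4m)}$. The true triple is in $\mathcal M$ and $f$ is $L$-Lipschitz, so every approximate minimizer has $\dBL(f_\sharp P,g_\sharp P')\le2L\,\dBL(P_N,P)+1/N$. Apply Markov's inequality and Theorem~\ref{thm:stable}.

(b) We have $\dBL(f_\sharp P^J,f_\sharp P)\le2\sum_{j>J}\lambda_j\le CJ^{1-1/d}$. Apply Theorem~\ref{thm:stable}.
\end{proof}

\section{Sharpness of the thresholds}\label{app:sharp}

We use two published results. Let $B$ be a closed ball and $r>1$ a non-integer.
\begin{itemize}
\item \citep{dacorogna1990} If $p\in C^{r-1}(B)$ is positive, there is a $C^r$ diffeomorphism $\Psi$ of $B$ whose Jacobian determinant is a constant multiple of $p$.
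\item \citep{costabel2010} The Bogovski\u{\i} operator $\mathcal B$ is a bounded linear map from $C^{r-1}$ functions on $\R^m$ with support in $B$ and integral zero to $C^r$ vector fields with support in $B$, and $\dv\mathcal B\phi=\phi$.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(a)]
Let $0<s<b-m$ with $b<\beta$. The components with $\sigma_j>1$ sum to a $C^\infty$ function. For $l\ge0$, let $p^{(l)}$ be the sum of $\lambda_jp_j$ over $2^{-l-1}<\sigma_j\le2^{-l}$. Group these terms by the dyadic size of $2^l|z-\mu_j|$. For $z$ in a compact set and $N>b$,
\[|\partial^\alpha p^{(l)}(z)|\le C2^{l(m+|\alpha|)}\sum_{i\ge0}2^{-iN}M(z,2^{i-l})\le C2^{-l(b-m-|\alpha|)}.\]
By interpolation, $\|p^{(l)}\|_{C^s}\le C2^{-l(b-m-s)}$ locally. This is summable, so the density $p$ of $P$ is $C^s$.

Choose a closed ball $B$ on which $p>0$. If $r<\infty$, raise $r$ slightly to a non-integer and take $\Psi$ from the Dacorogna--Moser theorem. If $r=\beta=\infty$, take $\Psi(z)=(\int_{c}^{z_1}p(t,z_2,\dots,z_m)\,dt,z_2,\dots,z_m)$, where $c$ is the first coordinate of the centre of $B$. In both cases $\Psi$ carries $P|_B$ to a multiple of Lebesgue measure on $\Psi(B)$.

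Fix an interior point $v_0$ of $\Psi(B)$. Let $\Theta$ rotate the first two coordinates of $v-v_0$ by the angle $\chi(|v-v_0|^2)$, where $\chi$ is smooth, nonzero on part of $(0,\infty)$, and supported close to $0$. Then $\Theta$ preserves volume. The map $T=\Psi^{-1}\circ\Theta\circ\Psi$, extended by the identity, has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}(b)]
Raising $r$, we may assume that it is a non-integer with $2<r<2+\beta-m$. Let $Q=\sum_j\lambda_jP_j$ be a Zipf mixture with $a/d=\beta$ and $\sigma\le1$, whose shapes are symmetric, supported in the unit ball, and as in Example~\ref{ex:V2}. By \eqref{eq:energy},
\begin{equation}\label{eq:sum}
\sum_j\lambda_j\sigma_j^{2-m-r}<\infty.
\end{equation}
Let $P_0$ have a smooth, symmetric, compactly supported density that equals a constant $c_0>0$ on a closed ball $B$. For small $\eta>0$, set $P=(1-\eta)P_0+\eta Q$. This prior satisfies \ref{P1}--\ref{P3}, \ref{S3} and \ref{V2}.

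Let $E$ be the Banach space of $C^r$ vector fields on $\R^m$ supported in $B$. For small $u\in E$, the map $T=\id+u$ is a diffeomorphism. If $B(\mu_j,2\sigma_j)\subset B$, let $h_j$ be the first-order Taylor polynomial of $T$ at $\mu_j$. Otherwise let $h_j=\id$. Define
\[P'=(1-\eta)P_0+\eta\sum_j\lambda_j(h_j)_\sharp P_j.\]
Its shapes are symmetric and bounded, its weights and scales are those of $P$, and its means are within $C\sigma_j$ of $T(\mu_j)$. So $P'$ satisfies \ref{P1}, \ref{P2} and \ref{S3}, with the same $\beta$.

Put $T_j=h_j^{-1}\circ T$ and $\eta'=\eta/((1-\eta)c_0)$. By the change of variables formula, $T_\sharp P=P'$ is equivalent to
\begin{equation}\label{eq:pde}
\dv u+N(u)+\eta'K(u)=0,
\end{equation}
where
\[N(u)=\det(I+Du)-1-\dv u,\qquad K(u)=\sum_j\lambda_j\big[(p_j\circ T_j)\det DT_j-p_j\big].\]
The function $N(u)$ and every summand of $K(u)$ are supported in $B$ and have integral zero. On the ball of radius $\tau$ in $E$, the map $N$ is $C\tau$-Lipschitz into $C^{r-1}$.

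We claim that $K$ is also Lipschitz into $C^{r-1}$ near $0$. In the coordinates $z=\mu_j+\sigma_jv$, the $j$th summand is supported in $|v|<2$, and $T_j$ takes the form $v\mapsto v+\xi_j(v)$. If $B(\mu_j,2\sigma_j)\subset B$, then
\[\xi_j(v)=\sigma_j^{-1}(I+Du(\mu_j))^{-1}\big[u(\mu_j+\sigma_jv)-u(\mu_j)-\sigma_jDu(\mu_j)v\big].\]
Otherwise $\xi_j(v)=\sigma_j^{-1}u(\mu_j+\sigma_jv)$, and $u$ and $Du$ vanish at a point of $B(\mu_j,2\sigma_j)$. In both cases, since $r>2$, the map $u\mapsto\xi_j$ is $C\sigma_j$-Lipschitz into $C^r(B(0,2))$. The map $\xi\mapsto k_j(\id+\xi)\det(I+D\xi)$ is Lipschitz from a small ball of $C^r$ into $C^{r-1}$, uniformly in $j$. Returning to the variable $z$ multiplies $C^{r-1}$ norms by at most $C\sigma_j^{-m-(r-1)}$. The claim now follows from \eqref{eq:sum}.

Fix $\tau$ and $\eta$ small, and a nonzero divergence-free $u_0\in E$ with $\|u_0\|\le\tau/2$. Since $N(0)=K(0)=0$, the map
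\[u\mapsto u_0-\mathcal B\big(N(u)+\eta'K(u)\big)\]
is a contraction of the ball of radius $\tau$. Its fixed point solves \eqref{eq:pde}, and is nonzero because $u_0\ne0$. The resulting $T$ is the identity outside $B$ but not everywhere, so it is not affine.
\end{proof}

\end{document}
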